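# Approximation Thresholds for Price Regulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-level program of Grigoriev, van Loon and Uetz, a government sets price ceilings and taxes their violation, a producer maximizes his profit exactly, and customers accept or decline. Social welfare is profit plus logarithmic customer utility. We ask how good a policy the government can find in polynomial time when the number $m$ of item types is part of the input. We allow arbitrary nonnegative demands, and assume no entrance fees and either zero costs or a ban on prices below cost. The optimal welfare is NP-hard to approximate within $m^{1-\varepsilon}$, yet a fair coin between no regulation and pricing at cost achieves half of it in expectation. We prove that no randomized algorithm guarantees a larger constant fraction unless NP ⊆ BPP, even with a separate ceiling and tax level for every item. For deterministic algorithms, a factor $O(\sqrt m)$ is achievable and $m^{1/2-\varepsilon}$ is not, unless P = NP. Finally, a tax never improves on optimal ceilings, but it does help a deterministic polynomial time government. For $n$ customers with equal valuations, a single tax level gives a factor $O(n^{1/3})$, whereas ceilings enforced by law cannot give $n^{1/2-\varepsilon}$ unless P = NP.

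**Keywords:** Pricing problems, price regulation, three-level programs, hardness of approximation, randomized algorithms.

## 1 Introduction

When the European Union capped roaming tariffs in 2007, it had only a few prices to regulate. Grigoriev, van Loon and Uetz [6] model this decision as a three-level program and give algorithms for a constant number of item types. They also compare two instruments on customer data: a ceiling enforced by law, and a ceiling that may be exceeded against payment of a tax.

Many producers sell a large number of item types. Profit maximization is then NP-hard, so the government cannot predict how the producer will react. But it need not predict anything. Its task is to announce a policy, after which the producer has every reason to solve the hard problem himself. We therefore ask how well a government can regulate a producer whose reaction it cannot compute, and whether a tax is of any use for this purpose.

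### 1.1 Model

We use the model of [6, Section 3], which builds on affine pricing [5]. A *market* has item types $K=\{1,\dots,m\}$ and customers $J=\{1,\dots,n\}$. Customer $j$ has demand $d_{jk}\ge0$ for item $k$ and valuation $b_j>0$. All data are rational and encoded in binary. Every customer demands some item, and every item is demanded by some customer. At prices $p\ge0$, the contract of customer $j$ costs $p(j)=\sum_k d_{jk}p_k$. She *wins* and pays $p(j)$ if $p(j)\le b_j$. Otherwise she *loses* and pays nothing. Let $W(p)$ be the set of winners.

Throughout, there are no entrance fees and production costs are zero. This also covers positive unit costs when prices below cost are banned: measure prices, ceilings and valuations net of cost, and discard customers whose net valuation is not positive. Profit, customer utility and social welfare are
$$\Pi(p)=\sum_{j\in W(p)}p(j),\qquad U(p)=\sum_{j\in W(p)}\ln\bigl(1+b_j-p(j)\bigr),\qquad \mathrm{SW}(p)=\Pi(p)+U(p).$$
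As in [6], taxes are transfers and do not enter the welfare.

A *policy* consists of a ceiling $\alpha_k\in[0,\infty]$ and a tax level $\tau_k\in[0,1]$ for every item $k$. From a unit of item $k$ sold at price $x$, the producer keeps $\varphi_k(x)=x-\tau_k(x-\alpha_k)^+$. He gains nothing by exceeding a ceiling at a tax level of 1 or more, so we treat level 1 as a prohibition. Thus prices are *admissible* if $p_k\le\alpha_k$ whenever $\tau_k=1$. We speak of *hard ceilings* if all tax levels are 1.

A *response* to a policy is an admissible price vector that maximizes the net revenue
$$F(p)=\sum_{j\in W(p)}\sum_{k\in K}d_{jk}\,\varphi_k(p_k).$$
Let $\mathrm{OPT}=\max_p\mathrm{SW}(p)$. These maxima exist, because the functions are upper semicontinuous and prices may be restricted to a bounded box. Lemma 1 shows that OPT is also the optimal value of the three-level program.

**Definition 1.** *A policy is a $\rho$-approximation if every response $p$ satisfies $\mathrm{SW}(p)\ge\mathrm{OPT}/\rho$.*

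**Problem 1.** *For which $\rho$ can a $\rho$-approximation be computed in polynomial time?*

For randomized algorithms we consider the expected welfare, where the producer sees the policy that was drawn. Our positive results hold for every choice of response. Our negative results hold even if the government chooses among the responses.

It is noted in [6] that the three-level program inherits the hardness of profit maximization [4] if the government shares the producer's objective. This does not address Problem 1, since in that case it is optimal not to regulate. The same applies to later hardness results for pricing, by Briest and Krysta [2] and by Chalermsook, Laekhanukit and Nanongkai [3]. The latter determine the threshold $m^{1/2}$ for the producer's profit with 0/1 demands, under the Exponential Time Hypothesis. Such results concern the computation of prices, and a policy does not reveal the prices it induces.

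In the economic literature, the regulator usually lacks information rather than computing time; see Baron and Myerson [1] and Guo and Shmaya [7]. Wei and Zou [12] give conditions under which a tax above a benchmark price is optimal when costs are private. Kleinberg and Kleinberg [9] obtain constant-factor guarantees for a principal who delegates a search and restricts the eligible solutions. In our setting all data are public. That a trivial intervention can be the best polynomial time approximation is known from Roughgarden's work on Braess's paradox [10]. We know of no earlier approximation thresholds for Problem 1.

### 1.2 Our results

All results are for the model of Section 1.1, and $\varepsilon>0$ is an arbitrarily small constant.

| Algorithm | Instruments | Valuations | Achievable factor | Not achievable |
|---|---|---|---|---|
| randomized | ceilings and taxes | arbitrary | $2$ (Theorem 1) | $2-\varepsilon$ (Theorem 4) |
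| deterministic | ceilings and taxes | arbitrary | $O(\sqrt m)$ (Theorem 2) | $m^{1/2-\varepsilon}$ (Theorem 4) |
| deterministic | hard ceilings | equal | $O(\sqrt n)$ (Theorem 2) | $n^{1/2-\varepsilon}$ (Theorem 5) |
| deterministic | ceilings, one tax level | equal | $O(n^{1/3})$ (Theorem 3) | open |

The first lower bound assumes NP ⊄ BPP, and the others assume P ≠ NP. For comparison, estimating OPT or computing good prices directly is NP-hard within $m^{1-\varepsilon}$ (Corollary 1).

Theorems 1 and 2 are elementary and use only hard ceilings. Our main result, Theorem 4, shows that they are essentially optimal among all policies. In particular, one random bit reduces the best factor from about $\sqrt m$ to 2. This is consistent with P = BPP, because the government cannot tell which outcome of the coin was the good one. Theorems 3 and 5 together give a purely computational reason to prefer a tax to a prohibition.

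## 2 Selection of Ceilings and Tax Levels

Consider hard ceilings $\alpha$ that are all finite, and a response $p$. Since $\alpha$ is admissible, $\Pi(p)\ge\Pi(\alpha)$. Since $p\le\alpha$, also $U(p)\ge U(\alpha)$. Hence $\mathrm{SW}(p)\ge\mathrm{SW}(\alpha)$. Taking for $\alpha$ a maximizer of SW, we obtain the following.

**Lemma 1.** *In every market there are hard ceilings under which every response has welfare* OPT.

So a tax never improves on optimal ceilings, in line with the experiments in [6]. The difficulty lies in finding the ceilings.

Let $\Pi^*=\max_p\Pi(p)$ and $U^*=U(0)=\sum_j\ln(1+b_j)$. A customer contributes at most her valuation to the welfare, so
$$\max\{\Pi^*,U^*\}\ \le\ \mathrm{OPT}\ \le\ \min\Bigl\{\Pi^*+U^*,\ \sum_{j}b_j\Bigr\}.\tag{1}$$
Fix a rational number $\hat U$ with $U^*/2\le\hat U\le U^*$. It can be computed in polynomial time.

### 2.1 Regulation by Hard Ceilings

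Two policies require no computation. *Laissez-faire* sets all ceilings to $\infty$ and yields welfare at least $\Pi^*$. *Pricing at cost* sets hard ceilings 0 and yields welfare $U^*$. By (1), the two welfares add up to at least OPT.

**Theorem 1.** *A fair coin between laissez-faire and pricing at cost yields expected welfare at least $\mathrm{OPT}/2$.*

A deterministic government has to estimate $\Pi^*$. Let $R$ be the largest profit attainable with only one positive price. It is found by trying all prices $p_k=b_j/d_{jk}$ with $d_{jk}>0$.

At any price vector, each item earns at most $R$, because setting the other prices to zero keeps all winners. Moreover, $b_j\le R$ for all $j$. With $\nu=\min\{m,n\}$ we thus have $R\le\Pi^*\le\nu R$.

If $\hat U^2\le\nu R^2$, choose laissez-faire. By (1), its factor is at most $1+U^*/R\le1+2\sqrt\nu$. Otherwise choose pricing at cost, whose factor is at most $1+\nu R/\hat U\le1+\sqrt\nu$. This proves:

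**Theorem 2.** *Hard ceilings that form a $\bigl(1+2\sqrt{\min\{m,n\}}\bigr)$-approximation can be computed in deterministic polynomial time.*

### 2.2 Regulation by a Single Tax Level

A tax allows the government to leave the choice between high and low prices to the producer. We choose it so that he excludes certain customers only if this earns him a large profit.

Let the ceilings $\alpha$ be an optimal solution of the linear program
$$V=\max\Bigl\{\sum_{j\in J}p(j)\ :\ p(j)\le b_j\ \ \forall j\in J,\quad p\ge0\Bigr\}.\tag{2}$$
Then $0<V\le\Pi^*$. Call customer $j$ *tight* if $\alpha(j)=b_j$. Let $\beta=\min_j b_j$ and $T=\hat U/\beta$, and give every item the tax level $T/(T+1)$.

All prices are admissible, and $(T+1)\varphi_k(x)=x+T\min\{x,\alpha_k\}$. Hence every price vector $p$ satisfies
$$\Pi(p)\ \le\ (T+1)F(p)\ \le\ \Pi(p)+TV-T\sum_{j\notin W(p)}\alpha(j).$$
Let $p$ be a response. We compare it first with a maximizer of $\Pi$, and then with $\alpha$, for which $F(\alpha)=V$. This gives
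$$\Pi^*\le\Pi(p)+TV\qquad\text{and}\qquad\Pi(p)\ge V+T\sum_{j\notin W(p)}\alpha(j).\tag{3}$$

We claim that $\mathrm{SW}(p)\ge\hat U$. If a tight customer loses, then (3) gives $\Pi(p)\ge T\beta=\hat U$.

Suppose instead that all tight customers win. Then $(1-\theta)\alpha+\theta p$ is feasible for (2) for small $\theta>0$. By optimality of $\alpha$, we get $\sum_{j\in J}p(j)\le V$, where the sum includes the losers. The utility of customer $j$ is at least $\ln(1+b_j)-p(j)$. For a winner this holds because $\ln(1+x)$ has slope at most 1 on $x\ge0$, and for a loser the bound is negative. Hence $U(p)\ge U^*-V$. Since $\Pi(p)\ge V$ by (3), we obtain $\mathrm{SW}(p)\ge U^*\ge\hat U$, as claimed.

By (1), (3) and the claim,
$$\mathrm{OPT}\le\Pi(p)+\hat UV/\beta+2\hat U\le(3+V/\beta)\,\mathrm{SW}(p).$$
By (1), laissez-faire has factor at most $1+2\hat U/V$, and pricing at cost has factor at most $\sum_jb_j/\hat U$. The three numbers
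$$\frac V\beta,\qquad\frac{2\hat U}{V},\qquad\frac{\sum_jb_j}{\hat U}$$
are computable in polynomial time, and their product is $2\sum_jb_j/\beta$. Choosing the policy that belongs to the smallest one, we arrive at the following theorem.

**Theorem 3.** *Let $\kappa$ be the ratio of the average valuation to the smallest valuation. A $\bigl(3+(2\kappa n)^{1/3}\bigr)$-approximation with the same tax level for all items can be computed in deterministic polynomial time.*

## 3 Limits of Polynomial Time Regulation

We repeatedly use the following *doubling bound*: if the numbers $2^jz$, for $z\ge0$ and distinct integers $j$, are all at most $B$, then their sum is at most $2B$.

### 3.1 Hard Markets

We first need markets whose maximum profit is hard to estimate. Encoding independent sets by geometrically separated price scales is a known technique [2, 3], and we include the version we need for completeness.

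We use the theorem of Håstad [8], as derandomized by Zuckerman [13]. For every $\delta>0$, it gives a polynomial time map from CNF formulas $\psi$ to graphs with the following property. If the graph has $N$ vertices, its independence number is at least $N^{1-\delta}$ when $\psi$ is satisfiable, and at most $N^\delta$ otherwise. We may assume $N\ge2$.

Let $0<\eta<1$ and $\delta=\eta/3$, and let $m$ be an integer with $m^\delta\ge\max\{N,4\}$. Choose $t$ with $N^t\le m<N^{t+1}$. Label each $j\in\{1,\dots,m\}$ with a $t$-tuple $x_j$ of vertices, using every tuple at least once and at most $N$ times. For a vertex $v$, let $z_v(p)$ be the sum of the prices $p_k$ for which $x_k$ contains a neighbor of $v$. The market $M(\psi)$ has $m$ items and $m$ customers of valuation 1, with contract prices
$$p(j)=p_j+2^jm\sum_{v\in x_j}z_v(p).$$
The sum runs over the distinct vertices of $x_j$.

Suppose $\psi$ is satisfiable, and let $I$ be a largest independent set. Put $p_k=1$ if $x_k\in I^t$, and $p_k=0$ otherwise. Then $z_v(p)=0$ for $v\in I$, so every customer with $x_j\in I^t$ pays 1. The profit is at least $|I|^t\ge(m/N)^{1-\delta}\ge m^{1-\eta}$.

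Suppose $\psi$ is unsatisfiable, and let $p$ be arbitrary. For each vertex $v$, the terms $2^jmz_v(p)$ paid by winners add up to at most 2, by the doubling bound. The terms $p_j$ with $p_j\le1/m$ add up to at most 1.

It remains to count the set $Y$ of winners $j$ with $p_j>1/m$. If $j,k\in Y$, possibly equal, then no vertex of $x_j$ is adjacent to a vertex of $x_k$, since otherwise $p(j)\ge2^jmp_k>1$. So the vertices occurring in these tuples form an independent set, and $|Y|\le N\cdot N^{\delta t}\le m^{2\delta}$. The profit is at most $2N+1+m^{2\delta}\le4m^{2\delta}\le m^\eta$. We have shown:

**Lemma 2.** *Fix $0<\eta<1$. Given a formula $\psi$ and any integer $m$ above a fixed polynomial in the length of $\psi$, a market $M(\psi)$ with $m$ items and $m$ customers of valuation 1 can be built in time polynomial in $m$. It has $\Pi^*\ge m^{1-\eta}$ if $\psi$ is satisfiable, and $\Pi^*\le m^\eta$ otherwise.*

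Multiplying all valuations by $B$ multiplies $\Pi^*$ by $B$. Multiplying all demands by a positive constant leaves $\Pi^*$ unchanged.

Take $\eta=\varepsilon/3$ and valuations $m$. If $\psi$ is satisfiable, then $\mathrm{OPT}/m^{1-\varepsilon}\ge m^{1+2\eta}$. On the other hand, $U^*=m\ln(1+m)$. For large $m$, any price vector of welfare at least $m^{1+2\eta}$ therefore has profit above $m^{1+\eta}$, which certifies that $\psi$ is satisfiable.

**Corollary 1.** *For $0<\varepsilon<1$, it is NP-hard to approximate* OPT *within $m^{1-\varepsilon}$, and to find prices of welfare at least $\mathrm{OPT}/m^{1-\varepsilon}$.*

### 3.2 Hardness for Ceilings with Taxes

Corollary 1 says nothing about policies, since a reduction cannot evaluate the welfare of a policy. We therefore build a market in which an efficient test divides all policies into two classes. One class is bad if $\psi$ is satisfiable, and the other is bad if it is not.

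The obstacle is the mechanism of Section 2.2. A tax can make the producer incur a fixed loss when he switches to high prices, so that he switches only if his profit is large. We defeat this with *guard* customers, who make the loss nearly additive over the items whose prices are raised.

**The market.** Fix a rational $0<\varepsilon<1/3$ and let $\eta=\varepsilon/2$. Take $M(\psi)$ from Lemma 2, with $m$ a sufficiently large perfect square. Split the items into $\sqrt m$ *blocks* of size $\sqrt m$. The total number $n$ of customers listed below depends only on $m$, and $n\le3m^{3/2}$. Let $G$ be an integer with $m^{1+\eta}\le G\le2m^{1+\eta}$, and put
$$\mu=\frac1{2n},\qquad L=m^{3/2},\qquad C=5G,\qquad H_0=\frac{2^L}{\mu^3},\qquad H=CH_0.$$
Write $|p|=\sum_kp_k$. There are four groups of customers.

1. *Guards.* The valuation of a guard is the sum of her demands.
   - Every item has a *private* guard, with demand 8 for that item only.
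   - Every pair of items in the same block has a guard with demand $\mu$ for each of the two.
   - Every block $A$ and item $k\notin A$ have a guard with demand $\mu^2$ for each item of $A$, and $\mu^3$ for $k$.

   A non-private guard has valuation at most $2\mu$, so these valuations add up to at most 1.

2. *Small customers* $i=1,\dots,L$, with valuation 1 and demand $2^{-i}\mu^3$ for every item. They all lose if $|p|>H_0$. Together they pay at most 2, by the doubling bound.

3. One *large customer*, with valuation $C$ and demand $C/(H+m)$ for every item. She wins if and only if $|p|\le H+m$, where $H+m\le2H$. She pays at most 1 if $|p|\le H_0$.

4. *Formula customers.* These are the customers of $M(\psi)$, with valuation $m$ and with demands scaled by a common factor to be at most $1/(2Hm)$. Item $k$ earns at most $p_k/(2H)$ from them.

Outside the guards, all demands are at most $\mu^3$.

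As in Section 2.1, we compute the largest profit that one positive price can earn from the formula customers. If it exceeds $G$, then $\psi$ is satisfiable and we stop. So we may assume that, at any prices, *each item earns at most $G$ from the formula customers.*

**Additivity.** For items $l$ and $k$, let $D_l(k)=\sum_{j:\,d_{jk}>0}d_{jl}$ be the total demand for $l$ of the customers who demand $k$. Fix $l$, and assign to each item $k$ a guard who demands both $l$ and $k$:

- if $k=l$, the private guard of $l$;
- if $k\ne l$ lies in the block of $l$, the guard of the pair $\{k,l\}$;
- otherwise, the guard of the block of $l$ and the item $k$.

Her demand for $l$ is $8$, $\mu$ or $\mu^2$, respectively. Any other customer who demands $k$ has demand at most $\mu$, $\mu^2$ or $\mu^3$ for $l$, respectively. Since $n\mu\le1$, the assigned guard accounts for at least half of $D_l(k)$. Distinct items $k$ receive distinct guards, which gives the following.

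**Lemma 3.** *For every item $l$ and every $Z\subseteq K$, the guards who demand some item of $Z$ have total demand at least $\frac12\sum_{k\in Z}D_l(k)$ for $l$.*

**The test.** Fix a policy. We use the following property of the tax:
$$\text{on admissible prices, }\varphi_k\text{ is nondecreasing, }\varphi_k(0)=0\text{, and }\varphi_k(x)/x\text{ is positive and nonincreasing for }x>0.\tag{4}$$
Let $q_k$ be the largest admissible price of item $k$ in $[0,1]$. At the vector $q$, every customer wins. Let $q^k$ be obtained from $q$ by raising the price of item $k$ to $H$.

**Definition 2.** *The policy is* lax *if $F(q^k)>F(q)$ for some $k$ such that $q^k$ is admissible. Otherwise it is* strict.

This can be decided in polynomial time. Let $p$ be any response. We analyze it in three steps.

*Step 1. If the large customer pays at most 1, then every item has $p_k\le q_k$ or $p_k>2H$.*

Otherwise $1<p_k\le2H$ for some $k$, and the private guard of $k$ loses. Before tax, item $k$ earns at most 1 from the other guards, 2 from the small customers, 1 from the large customer and 1 from the formula customers. This is at most 5 in total.

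Now lower $p_k$ to 1. No winner is lost, and item $k$ earns at least 8 before tax. By (4), its net revenue strictly increases, and that of the other items does not decrease. This contradicts the optimality of $p$.

*Step 2. If the policy is lax, then no small customer wins.*

If one wins, then $|p|\le H_0$, so the large customer pays at most 1. Step 1 gives $p\le q$. Since everybody wins at $q$, we get $F(p)\le F(q)$ from (4). But some admissible $q^k$ has $F(q^k)>F(q)$, a contradiction.

*Step 3. If the policy is strict, then the large customer wins.*

Suppose she loses, and let $Z=\{k:p_k>2H\}$. By Step 1, $p_l\le q_l$ for all $l\notin Z$. Since $|p|>H+m$, the set $Z$ is nonempty. For $k\in Z$, the vector $q^k$ is admissible and $q_k=1$. Let
$$\lambda_k=\sum_{l\in K}\varphi_l(q_l)D_l(k)>0$$
be the net revenue at $q$ from the customers who demand $k$.

Passing from $q$ to $q^k$ affects only these customers, and the large customer still wins at $q^k$. As the policy is strict,
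$$F(q)\ \ge\ F(q^k)\ \ge\ F(q)-\lambda_k+\frac{C}{2H}\varphi_k(H).$$
Together with (4), this yields
$$\frac{\varphi_k(p_k)}{p_k}\le\frac{\varphi_k(H)}H\le\frac{2\lambda_k}C\qquad\text{for all }k\in Z.\tag{5}$$

At $p$, the small customers and the large customer lose. So does every guard who demands an item of $Z$, since her contract costs more than $2H\mu^3>8$. An item $k\in Z$ is therefore sold to formula customers only, and earns at most $G$ before tax. By (5), its net revenue is at most $2G\lambda_k/C=\frac25\lambda_k$.

Let $Q_l=\sum_{j\in J}d_{jl}$. By Lemma 3, the quantity of any item $l$ sold at $p$ is at most $Q_l-\frac12\sum_{k\in Z}D_l(k)$, and in particular this number is nonnegative. So the items outside $Z$ have total net revenue at most
$$\sum_{l\in K}\varphi_l(q_l)\Bigl(Q_l-\frac12\sum_{k\in Z}D_l(k)\Bigr)=F(q)-\frac12\sum_{k\in Z}\lambda_k.$$
Altogether $F(p)\le F(q)-\frac1{10}\sum_{k\in Z}\lambda_k<F(q)$, a contradiction.

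**The welfare.** The guards and the large customer contribute at most $8m+1+C=O(m^{1+\eta})$ to the welfare. The formula customers contribute at most their payments plus $m\ln(1+m)$.

- Suppose $\psi$ is unsatisfiable and the policy is lax. The formula customers pay at most $G$, and by Step 2 the small customers contribute nothing. So $\mathrm{SW}(p)=O(m^{1+\eta})$, whereas $\mathrm{OPT}\ge U^*\ge m^{3/2}\ln2$.
- Suppose $\psi$ is satisfiable and the policy is strict. By Step 3, $|p|\le2H$, so the formula customers pay at most 1. The small customers contribute at most $L$. So $\mathrm{SW}(p)=O(m^{3/2})$, whereas $\mathrm{OPT}\ge\Pi^*\ge m^{2-\eta}$.

In both cases, for large $m$, every response satisfies
$$\mathrm{SW}(p)<\mathrm{OPT}/m^{1/2-\varepsilon}.\tag{6}$$

Now run a given algorithm on this market, and answer "satisfiable" if and only if its policy is lax. By (6), the answer is correct whenever the policy is an $m^{1/2-\varepsilon}$-approximation. This includes every $n^{1/3-\varepsilon}$-approximation, since $n\le3m^{3/2}$ and $m$ is large.

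Finally, suppose the algorithm is randomized and has expected welfare at least $(\frac12+\varepsilon)\mathrm{OPT}$. The welfare never exceeds OPT, and (6) holds whenever the answer is wrong. So the answer is correct with probability at least $\frac12+\varepsilon-m^{\varepsilon-1/2}\ge\frac12+\frac\varepsilon2$. A majority vote over independent runs puts satisfiability in BPP. This completes the proof of our main result.

**Theorem 4.** *Let $0<\varepsilon<1/3$, and allow a separate ceiling and tax level for every item.*

*(a) Unless* P = NP, *no deterministic polynomial time algorithm computes an $m^{1/2-\varepsilon}$-approximation in every market. The same holds for the factor $n^{1/3-\varepsilon}$.*

*(b) Unless* NP ⊆ BPP, *no randomized polynomial time algorithm achieves expected welfare $(\frac12+\varepsilon)\mathrm{OPT}$ in every market.*

The proof needs only (4) and the ability to compute $q$ and evaluate the test. It therefore also covers nonlinear, progressive taxes on item prices with these properties.

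### 3.3 Hardness for Ceilings without Taxes

We now show that Theorem 3 needs the tax, even when all valuations are equal. The market is built from two formulas $\psi_0$ and $\psi_1$. Good ceilings either prove that one of them is satisfiable, or name one that may be discarded. The conclusion then follows by Selman's argument that satisfiability is not P-selective unless P = NP [11].

**The market.** Fix a rational $0<\varepsilon<1/2$ and let $\eta=\varepsilon/2$. Take $M(\psi_0)$ and $M(\psi_1)$ from Lemma 2, both of size $h$, a sufficiently large perfect square. Denote their disjoint item sets by $K_0,K_1$ and their customer sets by $J_0,J_1$. Give all customers valuation $B=\sqrt h$, and scale the demands to be at most $1/h$. Fix an integer $g=O(h^\eta)$ with $g>4(h^\eta+2)$. For $i=0,1$, make two additions:

- The $j$-th customer of $J_i$ receives demand $2^jB$ for every item of $K_{1-i}$.
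- There are $g$ new *plain* customers, with valuation $B$ and demand $B$ for every item of $K_i$.

The market has $n=2h+2g=\Theta(h)$ customers, all with the same valuation.

Write $s_i=\sum_{k\in K_i}p_k$. The items of $K_i$ have three sources of revenue:

- From the plain customers they earn $gBs_i$ if $s_i\le1$, and nothing otherwise.
- From $J_{1-i}$ they earn at most $2B$, by the doubling bound.
- From $J_i$ they earn at most $s_i$. If $\psi_i$ is unsatisfiable, they also earn at most $h^\eta B$, since every winner in $J_i$ would win without her added demands.

Given hard ceilings $\alpha$, call side $i$ *open* if $\sum_{k\in K_i}\alpha_k\ge1$. Two situations lead to low welfare.

*Case 1. Both formulas are unsatisfiable and both sides are open.* The producer can earn $2gB$ by choosing $s_0=s_1=1$. If a customer of $J_i$ wins, then $s_{1-i}\le\frac12$, and the profit is at most
$$\tfrac32gB+2(h^\eta+2)B<2gB.$$
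So in a response only plain customers win. The welfare is at most $2gB=O(h^{1/2+\eta})$, whereas $\mathrm{OPT}\ge U^*\ge h$.

*Case 2. Only $\psi_i$ is satisfiable, and side $i$ is not open.* Then $s_i<1$, and the welfare of any response is at most
$$2gB+4B+1+h^\eta B+n\ln(1+B)=O(h\ln h).$$
Pricing $K_{1-i}$ at zero and $K_i$ optimally for $M(\psi_i)$ shows that $\mathrm{OPT}\ge h^{1-\eta}B=h^{3/2-\eta}$.

In both cases every response loses a factor $\Omega(h^{1/2-\eta}/\ln h)$, which exceeds $n^{1/2-\varepsilon}$ for large $h$.

**Deciding satisfiability.** Suppose a deterministic algorithm always finds hard ceilings that form an $n^{1/2-\varepsilon}$-approximation. Given a formula $\psi$, let $\psi_0$ and $\psi_1$ arise from the two values of its first variable, and run the algorithm on the market above.

If both sides are open, then $\psi$ is satisfiable, because Case 1 cannot occur. Otherwise some side $i$ is not open. Since Case 2 cannot occur, $\psi$ is satisfiable if and only if $\psi_{1-i}$ is, and we continue with that formula. Each round removes a variable, so satisfiability is decided in polynomial time.

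**Theorem 5.** *Let $0<\varepsilon<1/2$. Unless* P = NP, *no deterministic polynomial time algorithm computes hard ceilings that form an $n^{1/2-\varepsilon}$-approximation, even in markets where all valuations are equal.*

## 4 Conclusion

First, in the model of Section 1.1, choosing a good policy is much easier than estimating its effect. Under standard complexity assumptions, the threshold is $\sqrt m$ for a deterministic government and 2 for a randomized one. The optimal randomized rule does not look at the customers at all.

Second, the comparison of law and tax in [6] depends on the government's computing power. With unlimited time, a tax adds nothing. In deterministic polynomial time and with equal valuations, it improves the factor from about $n^{1/2}$ to $O(n^{1/3})$, unless P = NP.

Several questions remain open. With taxes and arbitrary valuations, we only know that the deterministic exponent of $n$ lies between $1/3$ and $1/2$. The markets of Theorem 4 have unequal valuations, so they do not show that Theorem 3 is optimal. Our lower bounds use demands of exponentially different sizes and do not cover 0/1 demands. Our upper bounds rely on a producer who optimizes exactly, and do not cover optimal policies that force some prices below cost.
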